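# A Short Proof of Energy Decay for the Rayleigh Beam System under Event-triggered Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exponential energy estimate of Wang et al. (2026) for a clamped Rayleigh beam with two event-triggered boundary controls. The multiplier $xw_x-w$ yields a dissipation inequality that treats the two controls alike, and one completed square then absorbs the sampling errors. For arbitrary positive gains and explicit conditions on the triggering parameters, the estimate holds for every finite-energy solution on its interval of existence. We recover the constants of Wang et al. when their tuning parameter $\lambda$ is admissible and at most $1/9$, a choice that is always available. Examples show that their statement needs a restriction: its formula cannot reach every prescribed decay rate, and its estimate can fail for $\lambda$ near $1/3$.

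**Keywords:** Rayleigh beam; event-triggered control; exponential stability; multiplier method.

## 1. Introduction

An event-triggered controller holds its output until a measured error reaches a threshold. Stability then follows if the error can be absorbed in a dissipation inequality for the plant (Tabuada, 2007). This principle has been applied to hyperbolic equations (Espitia et al., 2016; Baudouin et al., 2019), parabolic equations (Selivanov and Fridman, 2016), the Korteweg–de Vries equation (Kang et al., 2021) and the Euler–Bernoulli beam (Fan et al., 2025). Boundary damping of the wave equation is treated by Baudouin et al. (2023). The abstract results of Baudouin and Ervedoza (2025) and Baloul et al. (2026) assume bounded control operators and do not cover the boundary controls considered here.

This paper concerns the Rayleigh beam

$$
w_{tt}+w_{xxxx}-w_{xxtt}=0,\qquad 0<x<1,\quad t>0, \tag{1}
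$$

clamped at the left end and driven at the right end by a moment $U_1$ and a force $U_2$:

$$
\begin{cases}
w_{xx}(1,t)=U_1(t),\\
w_{xtt}(1,t)-w_{xxx}(1,t)=U_2(t),\\
w(0,t)=w_x(0,t)=0.
\end{cases} \tag{2}
$$

Continuous boundary feedback for beams with rotational inertia was studied by Lagnese and Leugering (1991), Rao (1996) and Wehbe (2006), among others. The event-triggered problem for (1)–(2) is due to Wang et al. (2026), whose proof of energy decay is the only one we know. They perturb the energy, in the manner of Komornik and Zuazua (1990), using the multiplier $xw_x-\alpha w$ with $\frac12<\alpha<1$. Their argument estimates three mixed boundary terms by Poincaré's inequality and a tuned Young inequality, and then analyzes two different matrices.

We keep the perturbed energy and take the excluded endpoint $\alpha=1$. There the multiplier has derivative $xw_{xx}$, so it is controlled directly by the bending energy. Only one mixed term remains, the auxiliary parameters disappear, and the same scalar identity handles both controls.

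The theorem of Wang et al. cannot be proved exactly as printed, because its decay rate cannot be prescribed arbitrarily. We prove its existence assertion, with the printed constants, for all positive gains and all sufficiently small rates. We also prove an estimate with better constants on a larger parameter range. These are estimates for solutions: global existence and the absence of Zeno behavior, which Wang et al. outline separately from their theorem, are not proved here.

Section 2 states the results and Section 3 proves them. Section 4 evaluates the constants and gives the counterexamples. Section 5 concludes.

## 2. Main results

Let $\|\cdot\|$ be the norm of $L^2(0,1)$, and set

$$
\langle f,g\rangle=\int_0^1(fg+f_xg_x)\,dx,\qquad \|f\|_1^2=\langle f,f\rangle,\qquad
\mathcal H=\{u\in H^2(0,1):u(0)=u_x(0)=0\}.
$$

The energy and the measured velocities are

$$
E(t)=\tfrac12\|w_t\|_1^2+\tfrac12\|w_{xx}\|^2,\qquad y_1(t)=w_{xt}(1,t),\qquad y_2(t)=w_t(1,t).
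$$

Given gains $K_1,K_2>0$, the controls are

$$
U_i(t)=-K_iy_i(t_k),\qquad t\in[t_k,t_{k+1}),\quad i=1,2, \tag{3}
$$

where $t_0=0$ and

$$
t_{k+1}=\inf\Big\{t\ge t_k:\ \max_{i}|y_i(t)-y_i(t_k)|^2\ge\beta E(t)+\beta_0E(0)e^{-2\theta t}\Big\}. \tag{4}
$$

Since the controls jump, we work with finite-energy solutions. A *solution* of (1)–(2) on $[0,T)$, where $0<T\le\infty$, is a function

$$
w\in C([0,T);\mathcal H)\cap C^1([0,T);H^1(0,1))
$$

such that $U_i,y_i\in L^2_{\rm loc}[0,T)$ and

$$
\frac{d}{dt}\langle w_t,u\rangle+\int_0^1w_{xx}u_{xx}\,dx=U_1u_x(1)+U_2u(1)\qquad\text{for all }u\in\mathcal H. \tag{5}
$$

Here $y_1=\frac{d}{dt}w_x(1,\cdot)$ and (5) are understood as distributions in $t$. Classical solutions satisfy (5) by integration by parts.

A *closed-loop solution* is a solution that obeys (3)–(4), with $[0,T)$ covered by the intervals $[t_k,t_{k+1})$. The errors $e_i(t)=y_i(t)-y_i(t_k)$, $t\in[t_k,t_{k+1})$, then satisfy

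$$
U_i=-K_i(y_i-e_i),\qquad e_i^2\le\beta E(t)+\beta_0E(0)e^{-2\theta t}\qquad\text{a.e. on }[0,T). \tag{6}
$$

**Remark 1.** The proof uses (3)–(4) only through (6), so it does not depend on how $y_i(t_k)$ is read at a jump. In the setting of Wang et al. (2026), $T=\infty$, and the estimates below hold for all $t>0$.

To state the result, write

$$
m_\lambda(K,s)=\frac{K^2-\lambda^2s}{4K-2\lambda(1+s)}.
$$

**Theorem 2.** *Let $K_1,K_2>0$ and $s_i\ge K_i^2$. Choose positive numbers $\lambda,\mu$ with*

$$
\lambda<\min_{i}\frac{2K_i}{1+s_i},\qquad \mu\ge\max_i m_\lambda(K_i,s_i). \tag{7}
$$

*Let $\beta\ge0$, $\beta_0>0$, and suppose that*

$$
0<\delta\le\frac{\frac23\lambda-2\mu\beta}{1+\lambda},\qquad \theta>\frac\delta2. \tag{8}
$$

*Then every closed-loop solution satisfies*

$$
E(t)\le\frac{1}{1-\lambda}\Big(1+\lambda+\frac{2\mu\beta_0}{2\theta-\delta}\Big)e^{-\delta t}E(0),\qquad 0\le t<T. \tag{9}
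$$

**Remark 3.** Condition (7) implies $\lambda<1$. For design one takes $s_i=K_i^2$; larger values serve only for the comparison below. With $\bar\lambda=\min_i 2K_i/(1+K_i^2)$, any rate $0<\delta<2\bar\lambda/(3+3\bar\lambda)$ can be prescribed. Choose $\lambda$ close to $\bar\lambda$, then $\mu$ from (7), and then $\beta$ and $\theta$ from (8).

We now recall the constants in Theorem 4 of Wang et al. (2026). For $\frac12<\alpha<1$, let

$$
C=\min\Big\{2\alpha-1,\frac{3-2\alpha}{4}\Big\}\le\frac25 .
$$

Their statement and their proof use different values of a parameter $\varepsilon$, respectively

$$
\varepsilon_{\rm st}=\frac{2K_2(1+\alpha)+2K_1(1-\alpha)}{3-2\alpha},\qquad
\varepsilon_{\rm pr}=\frac{2K_2^2(1+\alpha^2)+2K_1^2(1-\alpha)^2}{3-2\alpha}.
$$

We allow either. Their theorem asserts the existence of parameters

$$
\begin{aligned}
0<\lambda<\lambda^*&=\min\Big\{\frac{2K_2}{1+2\varepsilon},\ \frac{K_1}{\sqrt{2K_1^2+\varepsilon}},\ \frac13\Big\},\\
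\mu>\mu^*&=\max\Big\{m_\lambda(K_1,2K_1^2+\varepsilon),\ m_\lambda(K_2,2\varepsilon),\ \frac\lambda2\Big\},
\end{aligned} \tag{10}
$$

such that, with $0\le\beta<\lambda C/(2\mu)$, $\beta_0>0$ and $\theta>\delta/2$,

$$
E(t)\le\mathcal Ge^{-\delta t}E(0),\qquad
\mathcal G=\frac{1+3\lambda}{1-3\lambda}\Big(1+\frac{2\mu\beta_0}{(1-3\lambda)(2\theta-\delta)}\Big), \tag{11}
$$

where

$$
\delta=\frac{\lambda C-2\mu\beta}{1-3\lambda}. \tag{12}
$$

**Corollary 4.** *Let $K_1,K_2>0$, $\frac12<\alpha<1$ and $\varepsilon\in\{\varepsilon_{\rm st},\varepsilon_{\rm pr}\}$. Put $s_1=2K_1^2+\varepsilon$ and $s_2=\max\{2\varepsilon,K_2^2\}$, and choose*

$$
0<\lambda<\min\Big\{\frac{2K_1}{1+s_1},\frac{2K_2}{1+s_2},\frac13\Big\},\qquad \mu>\max\{\mu^*,m_\lambda(K_2,s_2)\}. \tag{13}
$$

*Then (10) holds. For all $0\le\beta<\lambda C/(2\mu)$, $\beta_0>0$ and $\theta>\delta/2$, every closed-loop solution satisfies (11) on $[0,T)$ in each of the following cases:*

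*(i) $\lambda\le\frac19$, and $\delta$ is given by (12);*

*(ii) $\lambda$ is any value allowed by (13), and $\delta=(\lambda C-2\mu\beta)/(1+3\lambda)$.*

**Remark 5.** Every small $\lambda$ and large $\mu$ satisfy (13). Case (i) therefore proves the existence assertion of Wang et al. with their constants. Varying $\beta$ gives every rate in $(0,\lambda C/(1-3\lambda)]$.

Case (ii) is the estimate their argument gives after two corrections. First, their inequality (48) needs the denominator $1+3\lambda$ in the decay term, because the coefficient being estimated is negative. Second, their matrix $\mathcal D_2$ can be negative definite only if $\lambda<2K_1/(1+s_1)$, which (10) does not ensure. For $\varepsilon=\varepsilon_{\rm pr}$ one has $s_2=2\varepsilon$, and (13) then describes exactly the pairs with $0<\lambda<\frac13$ for which both of their matrices are negative definite. This can be read off from (18) below.

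## 3. Proof of main result

Define

$$
\varphi=xw_x-w,\qquad \varrho(t)=\langle w_t,\varphi\rangle,\qquad V(t)=E(t)+\lambda\varrho(t).
$$

Both lemmas rest on the relations

$$
\varphi(0,t)=0,\qquad \varphi_x=xw_{xx}.
$$

Neither lemma involves the feedback or the triggering rule.

**Lemma 3.1.** *Every solution satisfies $|\varrho|\le E$ and $\varphi(1,t)^2\le\frac23E$.*

**Proof.** By the Cauchy–Schwarz inequality,

$$
\varphi(x)^2=\Big(\int_0^x\xi\,w_{xx}(\xi)\,d\xi\Big)^2\le\frac{x^3}{3}\int_0^xw_{xx}^2\,d\xi .
$$

Taking $x=1$ gives the second bound. Using $x^3/3\le2x$ and integrating in $x$ gives

$$
\|\varphi\|^2\le\int_0^1(1-x^2)w_{xx}^2\,dx=\|w_{xx}\|^2-\|\varphi_x\|^2 .
$$

Hence $|\varrho|\le\|w_t\|_1\|\varphi\|_1\le\|w_t\|_1\|w_{xx}\|\le E$. $\square$

**Lemma 3.2.** *For every solution, $E$ and $\varrho$ are locally absolutely continuous on $[0,T)$, and almost everywhere*

$$
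\dot E=U_1y_1+U_2y_2, \tag{14}
$$

$$
\dot\varrho=-E-\|w_t\|^2+\tfrac12\big(y_1^2+y_2^2+U_1^2\big)+U_2\varphi(1,t). \tag{15}
$$

**Proof.** Suppose first that $w$ is smooth in $t$ with values in $H^4(0,1)$, so that (2) holds pointwise. The test function $u=w_t$ in (5) gives (14).

For (15), apply the identity $\int_0^1xff_x\,dx=\frac12f(1)^2-\frac12\|f\|^2$ to $f=w_t$, $w_{xt}$ and $w_{xx}$. The first two choices give

$$
\langle w_t,\varphi_t\rangle=\int_0^1\big(xw_tw_{xt}-w_t^2+xw_{xt}w_{xxt}\big)dx
=\tfrac12(y_1^2+y_2^2)-\tfrac32\|w_t\|^2-\tfrac12\|w_{xt}\|^2 .
$$

Since $\varphi\in\mathcal H$ and $\varphi_x(1,t)=U_1$, the test function $u=\varphi$ in (5) and the third choice give

$$
\langle w_{tt},\varphi\rangle=U_1^2+U_2\varphi(1,t)-\int_0^1w_{xx}(w_{xx}+xw_{xxx})\,dx
=\tfrac12U_1^2+U_2\varphi(1,t)-\tfrac12\|w_{xx}\|^2 .
$$

The sum of these two lines is (15).

For a general solution, fix a compact interval $I\subset(0,T)$ and convolve in time with a mollifier $\eta_h$. Then $w^h=\eta_h*w\in C^\infty(I;\mathcal H)$ satisfies (5) with controls $\eta_h*U_i$ and velocities $\eta_h*y_i$. The equation $w^h_{xxxx}=w^h_{xxtt}-w^h_{tt}$ shows that $w^h\in C^\infty(I;H^4)$, so (14)–(15) hold for $w^h$.

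As $h\to0$, $(w^h,w^h_t)\to(w,w_t)$ in $C(I;H^2\times H^1)$, while the controls and velocities converge in $L^2(I)$. The time-integrated identities therefore pass to the limit, and they extend to $t=0$ by continuity. $\square$

**Proof of Theorem 2.** Lemma 3.1 gives

$$
(1-\lambda)E\le V\le(1+\lambda)E, \tag{16}
$$

as well as $U_2\varphi(1,t)\le\frac12U_2^2+\frac13E$. Lemma 3.2 then yields

$$
\dot V\le-\tfrac23\lambda E+\sum_{i=1}^2\Big[U_iy_i+\frac\lambda2\big(U_i^2+y_i^2\big)\Big]. \tag{17}
$$

Fix $i$ and omit the index. By (7), $A=K-\frac\lambda2(1+s)$ is positive. Since $U=-K(y-e)$ and $K^2\le s$, the bracket in (17) is at most

$$
-Ky(y-e)+\frac\lambda2\big(s(y-e)^2+y^2\big)
=m_\lambda(K,s)\,e^2-A\Big(y-\frac{K-\lambda s}{2A}\,e\Big)^2\le\mu e^2. \tag{18}
$$

Now use (6), followed by (8) and (16):

$$
\dot V\le-\big(\tfrac23\lambda-2\mu\beta\big)E+2\mu\beta_0E(0)e^{-2\theta t}\le-\delta V+2\mu\beta_0E(0)e^{-2\theta t}.
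$$

Multiplying by $e^{\delta t}$ and integrating, we obtain

$$
e^{\delta t}V(t)\le V(0)+\frac{2\mu\beta_0}{2\theta-\delta}E(0).
$$

Together with (16), this is (9). $\square$

**Proof of Corollary 4.** Conditions (13) imply (7). They also imply (10), because $1+s_1\ge2\sqrt{s_1}$ and $s_2\ge2\varepsilon$.

In case (i),

$$
\frac{C}{1-3\lambda}\le\frac35\le\frac{2}{3(1+\lambda)}\qquad\text{and}\qquad\frac{2\mu\beta}{1-3\lambda}\ge\frac{2\mu\beta}{1+\lambda},
$$

so (8) holds. In case (ii), (8) follows from $C<\frac23$ and $1+3\lambda>1+\lambda$. In both cases Theorem 2 applies, and the constant in (9) is at most $\mathcal G$. $\square$

## 4. Numerical Examples

The following examples use direct evaluation only. They are not needed for the proof above.

**Example 1 (a guaranteed rate, and a limit on prescribed rates).** The simulation in Wang et al. (2026) uses

$$
K_1=0.2,\quad K_2=0.1,\quad \beta=0.01,\quad \beta_0=0.005,\quad \theta=0.2 .
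$$

Take $s_i=K_i^2$ and $\lambda=0.18$. The two values of $m_\lambda$ in (7) are below $0.091$ and $0.266$, so $\mu=0.27$ is allowed. Theorem 2 gives

$$
E(t)\le1.45\,e^{-0.097t}E(0).
$$

For the same gains, (10) forces $\lambda<2K_2=0.2$. The corrected rate of Corollary 4(ii) is therefore below $0.05$. The printed rate (12) is below $0.2$, whatever the other parameters are. Thus (10) and (12) cannot be met for an arbitrary desired rate, contrary to the opening clause of the original theorem.

**Example 2 (failure of (11)–(12) near $\lambda=1/3$).** Take

$$
K_1=K_2=1,\quad \alpha=\tfrac35,\quad \mu=3,\quad \beta=\tfrac1{200},\quad \beta_0=1,\quad \theta=\delta,
$$

with $\delta$ given by (12). Here $C=\frac15$. For either value of $\varepsilon$ we have $s_2=2\varepsilon$ and $s_i\le\frac{40}9$, which gives $2/(1+s_i)>\frac13$ and $m_\lambda(1,s_i)\le\frac{27}{10}$ for $\lambda<\frac13$. Hence (10), (13) and $\beta<\lambda C/(2\mu)$ hold for every $\lambda\in(\frac3{20},\frac13)$. As $\lambda\uparrow\frac13$,

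$$
\delta=\frac{\lambda/5-3/100}{1-3\lambda}\to\infty,\qquad
\mathcal G=\frac{1+3\lambda}{1-3\lambda}\Big(1+\frac{6}{\lambda/5-3/100}\Big)=O(\delta).
$$

Consequently $\mathcal Ge^{-\delta\tau}\to0$ for every fixed $\tau>0$.

Let $\psi$ minimize $\|\psi_{xx}\|$ over $\{\psi\in\mathcal H:\|\psi\|_1=1\}$, and call the minimum $\omega>0$. A minimizer exists because $H^2$ embeds compactly in $H^1$. Its Euler–Lagrange equation shows that $w=\psi(x)\cos\omega t$ satisfies (5) with $U_1=U_2=0$ and has constant positive energy.

The velocities $y_i$ of this solution are continuous and vanish at $t=0$. So there is $\tau>0$, independent of $\lambda$, such that $y_i^2<E(0)/200$ on $[0,\tau]$ for $i=1,2$. On this interval no event occurs and (3) gives $U_1=U_2=0$. Thus $w$ is a closed-loop solution there, and $E(\tau)=E(0)$. This contradicts (11) when $\lambda$ is close enough to $\frac13$.

Some additional restriction on $\lambda$ is therefore necessary in Corollary 4(i). We do not claim that $\frac19$ is the best bound.

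## 5. Conclusion

With the multiplier $xw_x-w$, the energy estimate for the event-triggered Rayleigh beam follows from the dissipation inequality (17) and the completed square (18). Under conditions (7)–(8), the argument applies to all positive gains and to every finite-energy solution for as long as it exists. It recovers the printed constants of Wang et al. (2026) for admissible $\lambda\le\frac19$, and their corrected rate on the whole range (13). The optimal decay rate and a complete well-posedness theory for the sampled system are not addressed here.
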